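# A Cube-Root Limit on Tracking the Correct Source with Source-Wise Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Forecasters often draw on several data sources whose relevance changes over time. Guo (2023) proposed a mixture for this setting in which each source computes a predictive density and a softmax logit from its own history. We determine how well this structure can follow changes of the relevant source.

Suppose that at each of $T$ steps one of $S\ge2$ sources determines the conditional law of the target, and that this source changes at most $m\ge1$ times. For $T\ge 8m$, we construct a process with a binary target on which every source-wise mixture has expected log-loss regret $\Omega(m^{2/3}T^{1/3})$, whatever its encoders, prediction modules and training method. The classical fixed-share weights, which are not source-wise, pay only a logarithm per switch.

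Conversely, given the sources' predictive densities and the ratio $T/m$, we build a source-wise gate with regret $O((Sm)^{2/3}T^{1/3})$. This bound needs a regularity condition, which holds for bounded likelihood ratios and for normal densities with parameters in a compact set. The worst-case rate is therefore exact for every fixed $S$. Gates based on fixed nonnegative combinations of past log scores, such as discounting, can incur $\Omega(\sqrt T)$ with a single switch.

## 1 Introduction

A forecast may be based on several sensor sites, or on several kinds of market record, and the most informative of them need not stay the same. Guo [1] addresses this with a neural mixture. Each source has its own encoder, prediction module and logit function, and the sources meet only in a final softmax. We call such a model a *source-wise mixture*.

The theory in [1] concerns optimization. It compares direct training with a phased method, and the paper names better representation learning as the next step. We ask how far these two kinds of improvement can go. With arbitrary encoders and perfect training, how well can a source-wise mixture follow the relevant source?

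**Challenges.** An arbitrary encoder can store its whole history, test its own calibration and detect its own change points. The prediction modules can also be deliberately biased so that their errors cancel. A lower bound must allow for all of this. An upper bound faces a different obstacle: a source cannot see whether its rivals are almost as good as it is or much better. The first case calls for a long memory and the second for a short one.

**Contributions.** We assume throughout that some source is correct at every step, and that it switches at most $m$ times.

(1) For $S\ge2$ and $T\ge8m\ge8$, we give one binary-target process on which every source-wise mixture has regret $\Omega(m^{2/3}T^{1/3})$. The same bound holds for the excess squared error of the point forecast (Theorem 4.3).

(2) For regular processes, we give a source-wise gate with regret $O((Sm)^{2/3}T^{1/3})$, using the sources' predictive densities and $T/m$ (Theorem 4.5). For fixed $S$ the two bounds differ only by a constant.

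(3) We show that gates which are fixed nonnegative linear combinations of past log scores miss this rate, already with two normal sources and one switch (Proposition 5.1).

## 2 Related work

**Tracking a Switching Forecaster.** Fixed share [2] and the switching method of [3] have logarithmic regret per switch under log loss. Both move weight between forecasters, so each weight depends on the records of the others.

Discounting each forecaster's own record is the usual alternative. It underlies dynamic model averaging [4], and discounted regret is bounded in [5, 6]. The original recursion in [4] adds a small constant to the normalized weights, which takes it outside the source-wise class. Yusupova et al. [7] observed that dropping this constant can badly slow adaptation. Bernaciak and Griffin [8] stack discounted mixtures, and their upper layers score combined forecasts, so they too leave the class. To our knowledge, neither a polynomial lower bound for all source-wise gates nor a cube-root upper bound for one was known.

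**Limits of Restricted Mixtures.** Gravin et al. [9] prove lower bounds for families of multiplicative-weights algorithms against a fixed expert. Approximation gaps are known for constant gates [10] and for top-1 routing [11]. These results restrict the form of the weights. We restrict only the data that each logit and prediction module can read.

**Borrowed Ideas.** A softmax of separate logits is Luce's choice rule [12]. Our lower bound rests on a statistical version of Tversky's observation that ignoring small differences in one attribute produces cyclic preferences [13]. Our upper bound uses randomly shifted grids, as in [14], and dyadic time windows, as in [15]. Lemma 4.4 is a standard Hellinger martingale argument; see, for example, [16].

## 3 Problem and Model

### 3.1 Problem Statement

At step $t=1,\dots,T$, each source $s\in\{1,\dots,S\}$ displays a signal $x_{s,t}$, and then the target $y_t$ is revealed. The *view* of source $s$ is
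$$H_{s,t}=(x_{s,1},\dots,x_{s,t},\;y_1,\dots,y_{t-1}).$$
Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ contains all views at step $t$. It may also contain hidden variables.

A *process with at most $m$ switches* comes with reference densities $p_{s,t}(\cdot)$, each a function of $H_{s,t}$, and an $\mathcal F_t$-measurable *leader* $z_t$. We require that

- given $\mathcal F_t$, the target $y_t$ has density $p_{z_t,t}$;
- almost surely, $z_t\ne z_{t-1}$ for at most $m$ values of $t$, called switch times.

Write $D_{s,t}=1-\int\sqrt{p_{z_t,t}\,p_{s,t}}\in[0,1]$ for the squared Hellinger distance to the leader. The process is *$B$-regular* if
$$\mathrm{KL}(p_{z_t,t}\,\|\,p_{s,t})\le B\,D_{s,t}\qquad\text{for all }s,t. \tag{1}$$
This holds with $B=15$ if all likelihood ratios are at most $3$. It holds with some finite $B$ for normal or log-normal densities whose parameters lie in a compact set (Appendix A.2).

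### 3.2 Model Structure

A *source-wise mixture* predicts
$$\hat p_t(y)=\sum_{s=1}^S w_{s,t}\,q_{s,t}(y\mid H_{s,t}),\qquad w_{s,t}=\frac{\exp f_{s,t}(H_{s,t})}{\sum_{k}\exp f_{k,t}(H_{k,t})}. \tag{2}$$
The logits $f_{s,t}$ and prediction modules $q_{s,t}$ are arbitrary measurable functions. They may share a random seed that is independent of the process. The point forecast $\hat y_t$ is the mean of $\hat p_t$.

This class contains the model of [1] for every choice of encoder, look-back window and parameters. It does not contain the extension, mentioned in [1], that feeds a global representation to all sources.

The *regret* is the expected log loss in excess of the leader's:
$$R=\mathbb E\sum_{t=1}^T\mathrm{KL}(p_{z_t,t}\,\|\,\hat p_t).$$
We study
$$\mathcal V(T,m,S,B)=\sup_{\text{process}}\ \inf_{\text{mixture}}R,$$
where the supremum is over $B$-regular processes with at most $m$ switches. The mixture is chosen with full knowledge of the law of the process. A lower bound on $\mathcal V$ therefore cannot be removed by more training data or by a better optimizer.

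## 4 The Cost of Source-Wise Gating

Theorems 4.3 and 4.5 together show that, for $S\ge2$, $B\ge15$ and $T\ge8m\ge8$,
$$c\,m^{2/3}T^{1/3}\ \le\ \mathcal V(T,m,S,B)\ \le\ 37B\,(Sm)^{2/3}T^{1/3}, \tag{3}$$
where $c>0$ is universal. All proofs are in Appendix B.

### 4.1 A Hard Process

**Signals.** Targets are $\pm1$ and signals are integers. A source displaying $x$ has reference law
$$p(y\mid x)=\frac{1+y\mu(x)}2,\qquad \mu(x)=\frac{2^x-1}{2(2^x+1)}.$$
Thus $p(y\mid x)\in(1/4,3/4)$, and $\mu(x)=x/6$ for $x\in\{-1,0,1\}$.

At each step we draw an independent triple $(a_t,b_t,y_t)$ from a law $\kappa$. We call $a_t$ the *fine* signal and $b_t$ the *coarse* signal. Appendix A.1 constructs $\kappa$ with three properties:

- **(P1)** $\mathbb E[y\mid a,b]=\mu(a)$ and $\mathbb E[y\mid b]=\mu(b)$.
- **(P2)** $\kappa(a,b,y)\le12\,\kappa(b,a,y)$ for all $a,b,y$.
- **(P3)** Each of the four values $(a,b)=(0,\pm1),(\pm1,0)$ has probability at least $2/27$.

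**Ranks.** Let $n\ge2$ be even. An *episode* consists of $Q$ blocks of $n$ steps. For each block $\beta$, draw $U_\beta$ and $V_\beta$ independently and uniformly from $\{-2n+1,\dots,3n\}$. At position $r\in\{1,\dots,n\}$ of block $\beta$, the signal of *rank* $j\ge0$ is coarse if
$$U_\beta-j<r<V_\beta+j,$$
and fine otherwise. Whenever one rank is coarse, so are all higher ranks. Even ranks are displayed by source 1 and odd ranks by source 2.

**Episodes.** There are two types.

- *Quiet.* Draw $j$ uniformly from $\{0,\dots,2n-1\}$. The sources display ranks $j$ and $j+1$. The source with rank $j$ leads throughout.
- *Reversal.* Draw $i$ uniformly from $\{0,\dots,n-1\}$ and $\beta$ uniformly from $\{1,\dots,Q\}$. Before block $\beta$, the sources display ranks $i$ and $i+n-1$, and the source with rank $i$ leads. From block $\beta$ on, that source displays the coarse signal, while the other displays the fine signal and leads.

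All these draws are independent. Let $\mathcal F_t$ be generated by the views and by all variables other than the triples. At every step, either the leader displays $a_t$ or both sources display $b_t$. By (P1), the leader's reference law is then the conditional law of $y_t$.

### 4.2 Issues with Source-Wise Logits

In a quiet episode the sources disagree at most twice per block. A good gate keeps trusting the old leader, even if the other source has recently looked slightly better. In a reversal it must abandon the old leader, since the other source now looks much better.

However, $n-1$ slight differences add up to a large one, so these demands form a cycle. The first lemma says that no mixture of the form (2) meets all of them, even with biased prediction modules.

**Lemma 4.1.** *Let $n\ge2$ be even. For $d\in\mathbb Z/n\mathbb Z$ and $x\in\{-1,0,1\}$, let $W_d(x)>0$ and $M_d(x)\in\mathbb R$. The test pairs of link $d$ are $(x,x')=(0,\pm1)$ if $d$ is even, and $(x,x')=(\pm1,0)$ if $d$ is odd. Say that link $d$ fails if, for at least one of its test pairs,*
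$$\left|\frac{W_d(x)M_d(x)+W_{d+1}(x')M_{d+1}(x')}{W_d(x)+W_{d+1}(x')}-\frac x6\right|\ge\frac1{12}. \tag{4}$$
*Then some link fails.*

Let $e_t=\hat y_t-\mathbb E[y_t\mid\mathcal F_t]$, so that $\mathbb E e_t^2$ is the excess squared error of the point forecast. Every link of the cycle occurs in some episode with a controlled probability, which gives the following trade-off.

**Lemma 4.2.** *For every source-wise mixture of two sources and every step $t$ of an episode,*
$$600\,n^2\,\mathbb E_{\rm quiet}[e_t^2]+Q\,\mathbb E_{\rm reversal}[e_t^2]\ \ge\ \frac1{1944}. \tag{5}$$

Summing over an episode of length $L=nQ$ shows that a mixture must pay either order $L/n^2$ when nothing switches, or order $n$ for one switch. The two costs balance at $n=L^{1/3}$.

**Theorem 4.3.** *There is a universal $c>0$ with the following property. For $S\ge2$, $m\ge1$ and $T\ge8m$, there is a $15$-regular process with a binary target and at most $m$ switches on which every source-wise mixture satisfies*
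$$R\ \ge\ \frac12\,\mathbb E\sum_{t=1}^Te_t^2\ \ge\ c\,m^{2/3}T^{1/3}.$$

The second inequality uses only the means of the prediction modules, which may be any real numbers. It therefore also applies to the point forecasts of normal and log-normal modules.

The example can be made stationary. Take $Q=n^2$, concatenate a two-sided sequence of independent episodes of uniformly random type, and shift time uniformly modulo $L=n^3$. Conditionally on the shift and on earlier episodes, (5) still holds. The population loss of every source-wise mixture then exceeds the leader's by $\Omega(L^{-2/3})$ per step, for every look-back window.

### 4.3 Layered Gating

The matching gate compares sources on a short window first, but only after rounding their scores. If the rounded scores tie, it moves to a window twice as long with a finer rounding. Large recent differences are acted on quickly, while small ones are usually left to the longer record.

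Put $L=T/m$ and take $q_{s,t}=p_{s,t}$. If $L<S$, use uniform weights. Otherwise set
$$g=(L/S)^{1/3},\qquad n_k=2^k\lceil Sg\rceil,\qquad g_k=2^{-k/2}g,$$
and let $K\ge0$ be the least integer with $n_K\ge L$.

At each scale $k\in\{0,\dots,K\}$, split time into consecutive blocks of length $n_k$. For $t$ in the $\ell$-th block, let
$$\sigma_k(t)=\max\{1,(\ell-2)n_k+1\}.$$
This is the start of the preceding block, if there is one. The seed consists of independent uniform shifts $\xi_0,\dots,\xi_K\in[0,1)$. For a parameter $M>0$, source $s$ computes
$$I^k_{s,t}=\left\lfloor \xi_k+\frac1{g_k}\sum_{r=\sigma_k(t)}^{t-1}\log p_{s,r}(y_r)\right\rfloor,\qquad f_{s,t}=\sum_{k=0}^K M^{K+1-k}I^k_{s,t}. \tag{6}$$
Each logit depends only on its own source's view and on the seed. As $M\to\infty$, the weights converge to the uniform distribution on the sources whose vector $(I^0_{s,t},\dots,I^K_{s,t})$ is lexicographically largest.

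The analysis uses the fact that a source cannot keep up with the leader's score for long while making different predictions.

**Lemma 4.4.** *Fix a source $s$ and a step $\sigma$. For $t\ge\sigma$ let*
$$\Lambda_t=\sum_{r=\sigma}^{t-1}\log\frac{p_{s,r}(y_r)}{p_{z_r,r}(y_r)}.$$
*Then, for every $\lambda\in(0,1]$,*
$$\mathbb E\Big[\sum_{t=\sigma}^T D_{s,t}\,e^{\lambda\Lambda_t/2}\,\Big|\,\mathcal F_\sigma\Big]\le\frac1\lambda.$$

**Theorem 4.5.** *Let $S\ge2$ and $1\le m\le T$. On every $B$-regular process with at most $m$ switches, the layered gate satisfies*
$$\limsup_{M\to\infty}R\ \le\ 37B\,(Sm)^{2/3}T^{1/3}.$$

In particular, for each process some finite $M$ and some fixed value of the seed achieve this bound with $38$ in place of $37$.

## 5 Comparison with Baselines

**Linear Gates.** Call a gate *linear* if $q_{s,t}=p_{s,t}$ and
$$f_{s,t}=\sum_{r<t}\gamma_{t,r}\log p_{s,r}(y_r)$$
for deterministic coefficients $\gamma_{t,r}\ge0$. This covers Bayesian averaging with a uniform prior, exponential discounting, rolling windows and scheduled restarts, each with any deterministic temperature schedule.

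**Proposition 5.1.** *For every $T$ there is a $5$-regular process with two unit-variance normal sources and at most one switch on which every linear gate has $R\ge\sqrt T/320$.*

**Fixed Share.** The method of Herbster and Warmuth [2], with $q_{s,t}=p_{s,t}$, can be written as
$$w_{s,1}=\frac1S,\qquad w_{s,t+1}=(1-\alpha)\,w_{s,t}\,\frac{p_{s,t}(y_t)}{\hat p_t(y_t)}+\frac\alpha S. \tag{7}$$
With $\alpha=m/(T+m)$, its known guarantee is
$$R\le\log S+m\log\big(eS(1+T/m)\big). \tag{8}$$
Appendix B recalls the short argument.

The only quantity in (7) that source $s$ cannot compute for itself is $\hat p_t(y_t)$, the score of the whole mixture. Feeding this one number back after each step is enough for logarithmic regret. By Theorem 4.3, no processing of the source's own view can replace it.

For two sources and one switch, the worst case over $15$-regular processes is as follows.

| Gate | Input to each logit | Regret |
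|---|---|---|
| Best linear gate | A weighted sum of its own log scores | $\Omega(T^{1/2})$ |
| Best source-wise mixture | Its own signals and all past targets | $\Theta(T^{1/3})$ |
| Fixed share [2] | Its own scores and the mixture's scores | $O(\log T)$ |

## 6 Conclusion

For a fixed number of sources and regular processes in which the correct source changes once per $L$ steps on average, the best source-wise mixture loses $\Theta(L^{1/3})$ per switch in the worst case. Better encoders can improve on discounting. Neither encoders nor training can reach the logarithmic cost of a gate that shares information across sources.

Several questions remain. The bounds in (3) differ by a factor of order $S^{2/3}$, so the dependence on the number of sources is open. The hard process has a binary target, and we do not prove the lower bound for the subclass with exactly normal reference densities. The upper bound assumes that some source is correct and that $T/m$ is known. Finally, the constant $c$ is small, so the result concerns rates and does not predict the size of the gap on a given dataset.

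## Appendix A Model Specification

### A.1 The Signal Law

Draw $b\in\mathbb Z$ with probability $\nu(b)=2^{-|b|}/3$. Given $b$, put $v=2^b$ and draw
$$a=\begin{cases}b+1&\text{with probability }\dfrac{2v+1}{3(v+1)},\\[2mm] b-1&\text{with probability }\dfrac{v+2}{3(v+1)}.\end{cases}$$
Then draw $y\sim p(\cdot\mid a)$. Let $\kappa$ be the law of $(a,b,y)$.

*Property (P1).* The first identity holds by construction. Since $\mu(x)+\frac12=2^x/(2^x+1)$,
$$\mathbb E\big[\mu(a)+\tfrac12\,\big|\,b\big]=\frac{2v+1}{3(v+1)}\cdot\frac{2v}{2v+1}+\frac{v+2}{3(v+1)}\cdot\frac v{v+2}=\frac v{v+1}=\mu(b)+\tfrac12 .$$
This gives the second identity.

*Property (P2).* Both sides vanish unless $|a-b|=1$. In that case $\nu(b)\le2\nu(a)$. The two transition probabilities lie in $(1/3,2/3)$, and the two target probabilities lie in $(1/4,3/4)$. The ratio is therefore at most $2\cdot2\cdot3=12$.

*Property (P3).* Each of $(a,b)=(\pm1,0)$ has probability $\frac13\cdot\frac12=\frac16$. Each of $(0,\pm1)$ has probability $\frac16\cdot\frac49=\frac2{27}$.

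### A.2 Regular Target Distributions

Let $D=1-\int\sqrt{pq}$. If $p\le\rho q$, then
$$\mathrm{KL}(p\|q)\le\int\frac{(p-q)^2}{q}=\int(\sqrt p-\sqrt q)^2\big(1+\sqrt{p/q}\big)^2\le2(1+\sqrt\rho)^2D.$$
For $\rho=3$ the factor is below $15$.

For normal densities with parameters in a compact subset of $\mathbb R\times(0,\infty)$, the ratio $\mathrm{KL}/D$ is continuous off the diagonal and tends to $4$ at the diagonal. It is therefore bounded. Both divergences are invariant under $y\mapsto e^y$, which covers log-normal densities.

For unit variances and means differing by $\delta\le1$, we have $\mathrm{KL}=\delta^2/2$ and $D=1-e^{-\delta^2/8}\ge15\delta^2/128$. Here $B=5$ suffices.

## Appendix B Proofs

### Proof of Lemma 4.1

Suppose that no link fails, and fix an even $d$. Write
$$W=W_d(0),\qquad W_\pm=W_{d+1}(\pm1),\qquad W'=W_{d+2}(0).$$
Let $A$, $A_\pm$ and $A'$ be these weights multiplied by the corresponding means. Links $d$ and $d+1$ give
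$$|A+A_\pm|<\tfrac1{12}(W+W_\pm),\qquad \big|A_\pm+A'\mp\tfrac16(W_\pm+W')\big|<\tfrac1{12}(W_\pm+W').$$
Subtracting the two signs in each inequality yields
$$\tfrac1{12}(W_++W_-+2W')<A_+-A_-<\tfrac1{12}(W_++W_-+2W).$$
Hence $W_{d+2}(0)<W_d(0)$ for every even $d$. This is impossible on a cycle. ∎

### Proof of Lemma 4.2

By conditioning on the seed, we may assume that the mixture is deterministic. Let $t$ be position $r$ of block $\beta$.

*Step 1: cycles of pasts.* For $i,d\in\{0,\dots,n-1\}$, define a past $\Pi_{i,d}$. It consists of the targets before $t$ and the following signals:

- in blocks before $\beta$, the signals of rank $i+d$;
- at a position $\ell<r$ of block $\beta$, the fine signal if $\ell\le r-n+d$, and the coarse signal otherwise.

These pasts depend only on the triples before $t$ and on the variables $U,V$ of earlier blocks.

Fix $i$, and give $\Pi_{i,d}$ to the source that displays rank $i+d$. Let $W_d(x)$ and $M_d(x)$ be that source's exponentiated logit and predictive mean when its current signal is $x$. Since $n$ is even, indices that are consecutive modulo $n$ belong to different sources. The ratio in (4) is thus the mixture's point forecast on the two views.

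Whether link $d$ fails is determined by the pair $(\Pi_{i,d},\Pi_{i,d+1})$, with $d+1$ read modulo $n$. Let $F_{i,d}$ be the probability that it fails. Lemma 4.1 gives
$$\sum_{d=0}^{n-1}F_{i,d}\ge1\qquad\text{for every }i. \tag{9}$$

We will use one observation twice. Suppose that the actual pasts of the leader and the other source, in this order, form a pair for which link $d$ fails. Suppose also that at step $t$ they display $a_t$ and $b_t$ respectively. The pair $(a_t,b_t)$ is independent of the pasts. By (P3), the conditional expectation of $e_t^2$ is at least
$$\frac2{27}\cdot\frac1{144}=\frac1{1944}. \tag{10}$$

*Step 2: the closing link.* A reversal episode has parameters $(i,\beta)$ with probability $1/(nQ)$. Within block $\beta$, the past $\Pi_{i,n-1}$ is entirely fine and $\Pi_{i,0}$ is entirely coarse. These are therefore exactly the pasts of the new leader and of the other source. By (10),
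$$\mathbb E_{\rm reversal}[e_t^2]\ge\frac1{1944\,nQ}\sum_iF_{i,n-1}. \tag{11}$$

*Step 3: the other links.* Let $d\le n-2$, and put $j=i+d$ and $u=r-n+d+1$, so that $u\le r-1$. In a quiet episode, consider the event
$$E_{i,d}=\{\text{the leader has rank }j,\ \ U_\beta=u+j,\ \ V_\beta=r-j\}.$$
We have
$$0\le j\le2n-3,\qquad 2-n\le u+j\le3n-4,\qquad 4-2n\le r-j\le n.$$
All three values lie in their allowed ranges, so
$$\mathbb P(E_{i,d})=\frac1{2n}\cdot\frac1{(5n)^2}=\frac1{50n^3}.$$
These events are disjoint, because $j$ and $U_\beta$ determine $u$, then $d$, then $i$.

On $E_{i,d}$, within block $\beta$, the leader is coarse exactly at the positions $u<\ell<r$. The other source is coarse exactly at the positions $u\le\ell\le r$. In particular, at step $t$ they display $a_t$ and $b_t$.

Before position $r$, the leader is fine for $\ell\le u$ and the other source is fine for $\ell\le u-1$. By comparison, $\Pi_{i,d}$ is fine for $\ell\le u-1$ and $\Pi_{i,d+1}$ is fine for $\ell\le u$. In earlier blocks the actual pasts agree with these two.

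If $u\le0$, the actual pair of pasts thus equals $(\Pi_{i,d},\Pi_{i,d+1})$. If $u\ge1$, it is obtained from that pair by exchanging $a$ and $b$ in the single triple at position $u$. That triple is independent of all other variables. By (P2), in both cases,
$$\mathbb P(\text{link }d\text{ fails for the actual pasts}\mid E_{i,d})\ge F_{i,d}/12.$$
Using (10) and summing over the disjoint events,
$$\mathbb E_{\rm quiet}[e_t^2]\ge\frac1{1944\cdot600\,n^3}\sum_i\sum_{d\le n-2}F_{i,d}. \tag{12}$$

Multiply (11) by $Q$ and (12) by $600n^2$, add them, and apply (9) to each of the $n$ values of $i$. This gives (5). ∎

### Proof of Theorem 4.3

Let $N=\lceil m/2\rceil$, and let $n$ be the largest even integer with $n^3\le T/N$. Since $T/N\ge8$, we have $n\ge2$ and $n\ge\frac12(T/N)^{1/3}$.

Run $N$ independent episodes with $Q=n^2$, choosing the type of each by a fair coin. In any remaining steps, sources 1 and 2 both display the fine signal and the leader does not change. Sources $s\ge3$ always display $0$.

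There is at most one switch inside each episode and one between consecutive episodes, for a total of at most $2N-1\le m$. All likelihood ratios are at most $3$, so the process is $15$-regular.

The logits and means of sources $s\ge3$ depend only on past targets and the seed. We merge these sources into source 2 by adding the exponentiated logits and taking the weighted average of the means. The result is a source-wise mixture of two sources with the same point forecast.

Conditionally on earlier episodes, it is a source-wise mixture for the current episode. Lemma 4.2 then gives, at every step of every episode,
$$\mathbb E e_t^2\ge\frac{c_0}{n^2},\qquad c_0=\frac1{2\cdot600\cdot1944}.$$
Summing over the $Nn^3$ steps,
$$\mathbb E\sum_te_t^2\ \ge\ c_0Nn\ \ge\ \frac{c_0}2\,N^{2/3}T^{1/3}\ \ge\ \frac{c_0}4\,m^{2/3}T^{1/3}.$$
Two laws on $\{\pm1\}$ whose means differ by $e_t$ are at total variation distance $|e_t|/2$. Pinsker's inequality gives $\mathrm{KL}(p_{z_t,t}\|\hat p_t)\ge e_t^2/2$. The theorem follows with $c=c_0/8$. ∎

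### Proof of Lemma 4.4

Put $Z_t=e^{\lambda\Lambda_t/2}$, which is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variable $\sqrt{p_{s,t}(y_t)/p_{z_t,t}(y_t)}$ has mean $1-D_{s,t}$. By Jensen's inequality,
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t(1-D_{s,t})^\lambda\le Z_t-\lambda D_{s,t}Z_t.$$
Take expectations given $\mathcal F_\sigma$ and sum over $t$, using $Z_\sigma=1$ and $Z_{T+1}\ge0$. ∎

### Proof of Theorem 4.5

By convexity of KL and (1),
$$R\le B\,\mathbb E\sum_{t,s}w_{s,t}D_{s,t}. \tag{13}$$
If $L<S$, this is at most $BT\le B(Sm)^{2/3}T^{1/3}$. Assume from now on that $L\ge S$.

By (1), all log scores in (6) are finite almost surely. The sum in (13) is at most $T$. By dominated convergence, it suffices to bound its expectation for the limiting weights.

*Parameters.* We have $g\ge1$, $L=Sg^3$ and $Sg\le n_0\le2Sg$. Since $L/n_0\le g^2$,
$$K+1\le2+2\log_2g\le3g.$$
Also $n_K\le2L\le2T$, so scale $k$ has at most $\lceil T/n_k\rceil\le 2T/n_k$ blocks. Scale $K$ has at most $m$ blocks, because $n_K\ge L$.

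For $k<K$, both $\sigma_k$ and $\sigma_{k+1}$ are constant on each block of scale $k$, and
$$\sigma_k-2n_k\le\sigma_{k+1}\le\sigma_k. \tag{14}$$

*Three cases.* Call scale $k$ *clean at $t$* if no switch time lies in $(\sigma_k(t),t]$. By (14), the clean scales form an initial segment of $\{0,\dots,K\}$. On a clean scale, the window score of source $s$ minus that of $z_t$ equals the variable $\Lambda_t$ of Lemma 4.4, started at $\sigma_k(t)$.

If $w_{s,t}>0$, the index vector of $s$ is lexicographically at least that of $z_t$. Hence one of the following holds:

- (a) No scale is clean.
- (b) $I^k_{s,t}>I^k_{z_t,t}$ for some clean scale $k$.
- (c) $I^k_{s,t}=I^k_{z_t,t}$ for the largest clean scale $k$.

We bound the contribution of each case to $\mathbb E\sum_{t,s}w_{s,t}D_{s,t}$.

*Case (a).* Here $t$ lies in $[\tau,\tau+2n_0)$ for some switch time $\tau$. Since $\sum_sw_{s,t}D_{s,t}\le1$, the contribution is at most $2n_0m\le4Smg$.

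*Case (b).* Condition on the process and average over $\xi_k$. On a clean scale, the event $I^k_{s,t}>I^k_{z_t,t}$ has probability at most
$$\frac{\max(\Lambda_t,0)}{g_k}\le\frac{e^{\Lambda_t/2}}{g_k}.$$
By Lemma 4.4 with $\lambda=1$, each source contributes at most $1/g_k$ in each block of scale $k$. The total is at most
$$S\sum_{k\ge0}\frac{2T}{n_kg_k}=\frac{2ST}{n_0g}\sum_{k\ge0}2^{-k/2}\le\frac{7T}{g^2}=7Smg.$$

*Case (c).* Mark every block of scale $K$. Mark a block of scale $k<K$ if some switch time lies in $(\sigma_{k+1},\sigma_k]$. Whether a block is marked is $\mathcal F_{\sigma_k}$-measurable.

By (14), a switch time $\tau\ge2$ can mark only blocks with $\sigma_k\in[\tau,\tau+2n_k)$. There are at most two such blocks. Each scale therefore has at most $2m$ marked blocks.

If $k$ is the largest clean scale at $t$, the block of scale $k$ containing $t$ is marked. Equality of the two indices implies $\Lambda_t>-g_k$. With $\lambda=2/(2+g_k)$,
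$$\mathbf 1\{\Lambda_t>-g_k\}\le e\cdot e^{\lambda\Lambda_t/2}.$$
By Lemma 4.4, conditionally on $\mathcal F_{\sigma_k}$, each source contributes at most $e(1+g_k/2)$ in a marked block. The total is at most
$$2eSm\sum_{k=0}^K\Big(1+\frac{g_k}2\Big)\le2eSm\,(3g+1.71g)\le26Smg.$$

The three cases add up to $37Smg=37(Sm)^{2/3}T^{1/3}$. With (13), this proves the theorem. ∎

### Proof of Proposition 5.1

Let $n=\lceil\sqrt T\rceil$. The reference densities are $\mathcal N(0,1)$ for source 1 and $\mathcal N(\delta,1)$ for source 2, and each source displays its mean. A fair coin selects one of two scenarios:

- $\delta=n^{-1/2}$, and source 1 always leads.
- $\delta=1$, source 2 leads before a uniformly random step $\tau\in\{1,\dots,T\}$, and source 1 leads from $\tau$ on.

Let $\Phi$ be the standard normal distribution function. If source 1 leads and $w_{2,t}\ge1/2$, Pinsker's inequality shows that the regret at step $t$ is at least
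$$\tfrac12\big(2\Phi(\delta/2)-1\big)^2\ge\delta^2/20.$$
The difference of the logits is
$$f_{2,t}-f_{1,t}=\sum_{r<t}\gamma_{t,r}\big(\delta y_r-\delta^2/2\big).$$
Fix $t$, and put $\Gamma_1=\sum_r\gamma_{t,r}$ and $\Gamma_2=(\sum_r\gamma_{t,r}^2)^{1/2}$.

Suppose that $\Gamma_1\le\sqrt n\,\Gamma_2$. In the first scenario, the difference is normal with mean $-\delta^2\Gamma_1/2$ and standard deviation $\delta\Gamma_2$. It is nonnegative with probability at least $\Phi(-1/2)>0.3$, and this also holds when all coefficients vanish. Step $t$ contributes at least $0.3/(40n)\ge1/(320\sqrt T)$.

Suppose instead that $\Gamma_1>\sqrt n\,\Gamma_2$. By Cauchy–Schwarz, $t>n$, and any set of at most $n/4$ coefficients sums to less than $\Gamma_1/2$. In the second scenario, the event $0\le t-\tau\le n/4$ has probability at least $n/(4T)$. Given any such $\tau$, the difference is normal with positive mean, so it is nonnegative with probability at least $1/2$. Step $t$ contributes at least
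$$\frac12\cdot\frac n{4T}\cdot\frac12\cdot\frac1{20}\ge\frac1{320\sqrt T}.$$
Summing over $t$ completes the proof. ∎

### The fixed-share bound (8)

The weights in (7) sum to one. Let $\pi_t=w_{z_t,t}\,p_{z_t,t}(y_t)/\hat p_t(y_t)\le1$, and set $z_{T+1}=z_T$. If $z_{t+1}=z_t$, then $w_{z_{t+1},t+1}\ge(1-\alpha)\pi_t$. Otherwise $w_{z_{t+1},t+1}\ge(\alpha/S)\pi_t$. Multiplying over $t$ gives
$$\sum_t\log\frac{p_{z_t,t}(y_t)}{\hat p_t(y_t)}\le\log S+m\log\frac S\alpha+T\log\frac1{1-\alpha}.$$
For $\alpha=m/(T+m)$ the last term is at most $m$. Taking expectations gives (8). ∎
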